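# Poisoning Is as Hard as Learning: Tight Thresholds for Partially Data-aware Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who adds an $\varepsilon$ fraction of poison to a training set can force error $\Omega(\varepsilon)$ on every learner. This classical bound assumes that the attacker knows the distribution being learned. We ask what happens when its knowledge comes only from the training rows it has seen. Our main theorem says that *effective poison encodes the model*. For a broad class of problems there is a learner, and an extractor that reads only the poison, such that either the learner's error is far below $\varepsilon$ or the extractor finds a low-dimensional subspace passing close to the true parameter. Both run in polynomial time. We then determine, up to constant factors, how many rows an attacker must see in dimension $d$. The answer is $\Theta(d\log d/\varepsilon^2)$ for Gaussian linear regression and mean estimation, and $\Theta(d\sqrt{\log d}/\varepsilon)$ for Gaussian halfspaces. Below the threshold the optimal error is $d^{-\Omega(1)}$, despite a constant fraction of arbitrary poison. Above it, every learner has error $\Omega(\varepsilon)$.

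## 1 Introduction

Training sets are often collected from parties that the learner does not control. The theory of robust learning describes how much damage such parties can do, and it usually grants them every piece of information that could help them. This gives safe guarantees, but it cannot tell a defender which information is worth protecting.

**Poisoning attacks.** In an injection attack, the adversary adds $\varepsilon n$ rows of its choice to $n$ clean rows. For means, regression vectors and halfspaces under Gaussian distributions, the best achievable error is $\Theta(\varepsilon)$, however large $n$ is [Hub64, KL93, CGR18]. The optimal attack makes the poisoned data fit two nearby models equally well. Its description involves the true model.

**How does the attacker know the model?** Deng, Garg, Jha, Mahloujifar, Mahmoody and Thakurta [DGJ+21] asked whether secrecy of the training set helps against poisoning. They showed that it helps the Lasso, even against an attacker who knows the distribution. Two other parts of their paper point further. They bound the damage to empirical risk minimization over planar halfspaces by $O(\varepsilon^2)$ when the attacker does not know the target. They also experiment with attackers who see only part of the data. If the data are secret, the model is usually secret too, since it is learned from those data. This raises the following question.

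> *How much of the training set must an attacker see in order to defeat the best learner?*

We show that the attacker must see enough to learn the model itself, to the accuracy of the error it hopes to cause. In the three Gaussian problems it needs even more, by a logarithmic factor that we determine.

**Implications.**

- **Secrecy changes the achievable error.** The $\Omega(\varepsilon)$ barrier disappears against attackers who see too few rows. This holds even if their rows let them sample from a distribution within $o(\varepsilon)$ of the true one.
- **Lower bounds for learning become defenses.** The extractor sees only the poison. Anything that stops the attacker from locating the model, such as a limit on rows, leaked bits or running time, also stops it from poisoning.
- **A budget for disclosure.** The thresholds say how many rows may leak before the protection is lost. The learner does not need to know which rows leaked.

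### 1.1 Our Contributions

**An extraction theorem.** Theorem 3.3 applies to any statistical model in which one row gives an unbiased, bounded-variance estimate of a rank-one tensor of order three. This covers regression, halfspaces and means under Gaussian distributions. It also covers nonparametric models whose rows have three independent parts. The theorem assumes no prior and holds simultaneously for all poison sets. The extracted subspace has dimension polylogarithmic in $d$. With unbounded computation, its dimension is independent of $d$, and a number of clean rows linear in $d$ suffices.

**Tight thresholds.** Theorem 3.4 determines the number $t^*$ of rows that the attacker needs when $n$ is a superlinear polynomial in $d$.

| Problem | $t^*$ | Error if $t\le ct^*$ | Error if $t\ge Ct^*$ |
|---|---|---|---|
| Linear regression | $d\log d/\varepsilon^2$ | $d^{-\Omega(1)}$ | $\Omega(\varepsilon)$ |
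| Halfspaces | $d\sqrt{\log d}/\varepsilon$ | $d^{-\Omega(1)}$ | $\Omega(\varepsilon)$ |
| Mean estimation | $d\log d/\varepsilon^2$ | $d^{-\Omega(1)}$ | $\Omega(\varepsilon)$ |

**Efficient defenses and arbitrary tasks.** The learners that reach these thresholds are not efficient. Appendix A gives polynomial-time learners that lose only logarithmic factors in $t$. For regression and means, they achieve any inverse-polynomial error. The same appendix shows that irrelevant features with unknown means can protect an arbitrary learning task over a finite class.

### 1.2 Related Work

The closest work is [DGJ+21], whose separations concern fixed algorithms. Beatson, Wang and Liu [BWL16] studied attackers who do not know the distribution, and gave minimax lower bounds showing that such attackers can slow learning down.

Later work compared data-aware attackers with oblivious attackers who know the distribution. On finite domains, subsampling makes the two equivalent at a polynomial cost in samples [BLMT22, BV25]. They are separated for mean testing [CHL+23] and for distribution learning on infinite domains [LBK25]. In our three problems both kinds of attacker force error $\Omega(\varepsilon)$, so these comparisons do not detect the effect studied here.

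Error $o(\varepsilon)$ is known to be possible when the *form* of the poison is restricted. Examples are corruptions of the responses alone [BJKK17, DGK+26] and outliers that are shifted copies of the clean noise [DIKP25, KKLZ26]. We allow arbitrary poison and restrict only the attacker's knowledge.

Several of our tools have earlier sources. Rank-one third moments are the basis of tensor methods for latent variable models [Kru77, AGH+14]. Spectral outlier removal is developed in [DKK+16], and its matrix-entropy version in [DHL19]. Canonne et al. [CHL+23] observed that filtering can destroy obliviousness and designed a filter that avoids this for mean testing. Stable outlier removal also appears in private estimation [BHS23]. Our attack adapts symmetrization from the theory of arbitrarily varying channels [CN88]. In that theory, a sufficiently short-sighted jammer is known to be no stronger than a blind one [DJL19].

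## 2 Defining Threat Models: Partially Data-aware Poisoning

**Three learning problems.** In each problem a row has law $P_\theta$, and the goal is to estimate $\theta\in\mathbb R^d$ in Euclidean norm.

- *Regression:* $x\sim\mathcal N(0,I)$ and $y=\langle\theta,x\rangle+\xi$, with independent $\xi\sim\mathcal N(0,1)$.
- *Halfspaces:* $x\sim\mathcal N(0,I)$ and $y=\operatorname{sign}\langle\theta,x\rangle$, with $\|\theta\|=1$.
- *Means:* $x\sim\mathcal N(\theta,I)$. For uniform notation we set $y=1$.

For halfspaces, the prior on $\theta$ is uniform on the sphere. Otherwise it is $\mathcal N(0,I/(2d))$, so that $\|\theta\|\le1$ with probability $1-e^{-\Omega(d)}$.

**Notation.** Tensors carry the Frobenius norm, and unions of datasets are multiset unions. The letters $c,C$ denote positive constants that may change between occurrences. The standard normal density and distribution function are $\varphi$ and $\Phi$.

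For halfspaces put $q=1$ and $v(\theta)=\theta$. For the other two problems put $q=2$ and $v(\theta)=(1,\theta)/\|(1,\theta)\|$. For parameters in the unit ball,
$$\|v(\theta)-v(\theta')\|\le\|\theta-\theta'\|\le2\|v(\theta)-v(\theta')\|.$$
For a subspace $U$ of the space containing $v(\theta)$, let $U^\flat\subseteq\mathbb R^d$ be its projection on the last $d$ coordinates. Then $\operatorname{dist}(v(\theta),U)\ge\operatorname{dist}(\theta,U^\flat)/\sqrt2$ for $\|\theta\|\le 1$.

**Definition 2.1 (Poisoning with $t$ known rows).** The game $\mathbf{PartAwr}(t,\varepsilon,n)$ is played between a challenger and an attacker. The attacker knows the prior and the learner, and has unbounded computational power.

1. The challenger draws $\theta$ from the prior and $S\leftarrow P_\theta^n$. It sends the first $t$ rows to the attacker.
2. The attacker returns a multiset $B$ of at most $\varepsilon n$ arbitrary rows.
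3. The learner, who knows $n$ and $\varepsilon$, receives $S\cup B$ in random order and outputs $\hat\theta$.
4. The error is $\|\hat\theta-\theta\|$.

**Why a prior?** If $\theta$ were fixed, it could be written into the attacker's program. The prior expresses that the attacker has to find it out. The extraction theorems do not use the prior.

**Why the unit ball?** This normalization says that a rough estimate of the model is public. We place no bound on the norm of the poison.

**Why injection?** This is the main threat model of [DGJ+21]. It describes a data provider who can contribute rows but cannot touch those of others. Attackers who can selectively delete unseen rows are outside our model.

## 3 Extracting the Model from the Poison

We first describe the models to which extraction applies.

**Definition 3.1 (Cubic models).** A family of distributions is *$\sigma$-cubic in dimension $D$* if there is a map $T$ from rows to $(\mathbb R^D)^{\otimes3}$ with the following property. For each $P$ in the family there are unit vectors $v_1,v_2,v_3$ and a number $\lambda\ge1$ such that
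$$\mathbb E_P\,T=\lambda\,v_1\otimes v_2\otimes v_3,\qquad \|\langle A,T\rangle\|_{L^2(P)}\le\sigma\|A\|\quad\text{for all tensors }A.$$
The family is *strongly* $\sigma$-cubic if the bound holds in $L^4(P)$. An *$r$-pilot* is a pair of unit vectors $m_2,m_3$ with $\|m_j-v_j\|\le r$.

A pilot is the output of an ordinary robust estimator. In our three problems one can take $r=O(\varepsilon)$.

**Lemma 3.2.**

1. The three problems, with $\|\theta\|\le1$, are strongly $O(1)$-cubic with $v_1=v_2=v_3=v(\theta)$.
2. Consider rows $(x_1,x_2,x_3)$ with independent parts of arbitrary unknown laws, where $\mathbb E\langle e,x_j\rangle^2\le1$ for all unit $e$. This family is $O(1)$-cubic with $v_j\propto(1,\mathbb Ex_j)$. It is strongly cubic if $\mathbb E\langle e,x_j\rangle^4\le1$.

The second item includes product distributions. It also includes data providers who each send three independent examples.

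**Theorem 3.3 (Effective poison encodes the model).** Fix a $\sigma$-cubic family, $0<\delta\le r\le1/20$ and $\beta\in(0,1/2)$. Put $\tau=r^2\delta$. There are a learner $L$ and a map $\mathsf{Ext}$ from poison sets to subspaces of $\mathbb R^D$ with the following guarantee. For every $P$ in the family, with probability at least $1-\beta$ over $S\leftarrow P^n$, every $B$ with $|B|\le n$ and every $r$-pilot satisfy
$$\|L(S\cup B,m_2,m_3)-v_3\|\le\delta\qquad\text{or}\qquad\min_{j\in\{1,2\}}\operatorname{dist}(v_j,\mathsf{Ext}(B))<20r.$$
This can be achieved in either of two regimes.

- **(a)** If $n\ge C(\sigma/\tau)^4D^3\log(D/\beta)$, then $\dim\mathsf{Ext}(B)\le C(\sigma/\tau)^4\log^2(2D)$. Both maps run in polynomial time given the values of $T$.
- **(b)** If the family is strongly $\sigma$-cubic and $n\ge(\sigma/\tau)^C(D+\log(1/\beta))$, then $\dim\mathsf{Ext}(B)\le(\sigma/\tau)^C$.

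Knowing such a subspace $U$ is almost the same as knowing the parameter. For means, projecting the average of $O(\dim U/r^2)$ fresh rows onto $U^\flat$ estimates $\theta$ within $O(r)$. Without the poison this takes $\Omega(d/r^2)$ rows.

**Theorem 3.4 (How many rows the attacker needs).** Fix $\gamma\in(0,1/2]$. There are $c,C>0$, depending only on $\gamma$, such that the following holds in each of the three problems. Let $\varepsilon\le c$ be fixed, let $d\to\infty$ with $d^{1+\gamma}\le n\le d^{1/\gamma}$, and put
$$t^*=d\left(\frac{\sqrt{\log d}}{\varepsilon}\right)^{q}.$$

1. If $t\le ct^*$, one learner has error at most $d^{-c}$ with probability $1-e^{-cd}$ against every attacker in $\mathbf{PartAwr}(t,\varepsilon,n)$.
2. If $t\ge Ct^*$, one attacker forces error at least $c\varepsilon$ with probability at least $1/2-o(1)$ against every learner.

**The main idea behind the proof.** Take $v_1=v_2=v_3=v$. Suppose the learner could compute a tensor $Y\approx\lambda v^{\otimes3}+Z$, where $Z$ has bounded norm and depends only on $B$. Such a $Z$ is negligible outside a low-dimensional subspace $U$. If $v$ is far from $U$, some unit vector $u\perp U$ correlates with $v$. Contracting $Y$ with $u$ removes the poison and leaves a multiple of $v\otimes v$.

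The learner does not know $u$. It looks for *any* contraction $Y(a,\cdot,\cdot)$ that is close to a matrix $p\otimes p$ with $p$ near the pilot. Now consider $Y(a,u,\cdot)$. Contracting with $a$ first shows that this vector is close to a nonzero multiple of $p$. Contracting with $u$ first shows that it is close to a multiple of $v$. Hence $p$ is nearly parallel to $v$. The next definition isolates what this argument needs.

**Definition 3.5 (Faithful summaries).** A function $Y$ on triples of unit vectors is *$\tau$-faithful off $U$* if
$$|Y(a,b,e)-\lambda\langle a,v_1\rangle\langle b,v_2\rangle\langle e,v_3\rangle|\le\tau\qquad\text{whenever }a\perp U\text{ or }b\perp U.$$

**Proposition 3.6 (Decoding).** Let $\delta\le r\le1/20$. Suppose $Y$ is $r^2\delta$-faithful off $U$, and $\operatorname{dist}(v_j,U)\ge20r$ for $j=1,2$. From $Y$ and an $r$-pilot, without knowing $U$, one can compute $v_3$ within $\delta$. If $Y$ is a tensor, this takes polynomial time.

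### 3.1 Filtering Without Helping the Attacker

The poison may have huge moments, so the learner has to downweight outliers to make $Z$ bounded. The weights depend on the clean data. They could therefore introduce a correlation between the poison and $v$ that the attacker was unable to create.

We avoid this by choosing the weights through a strictly convex program with a very loose outlier threshold. The clean rows barely affect this program. We prove that the poison receives almost the same weights as when the program is run on $B$ alone, and that the difference is too small to move the weighted moments. The extractor runs the program on $B$ alone. Lemmas C.1 and C.2 make this precise.

### 3.2 Locating the Threshold

In the Gaussian problems, the distance $O(\varepsilon)$ given by Theorem 3.3 can be reduced. Along a direction $u\perp U$, the filtered poison has at most an $\varepsilon$ share of the standard Gaussian tail. At $s$ standard deviations, changing $\theta$ by $\Delta u$ changes suitable tail probabilities by a factor $1\pm\Theta(s\Delta)$. So the poison can hide only changes of size $O(\varepsilon/s)$.

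**Theorem 3.7 (Sharp extraction).** Consider any of the three problems. Let $0<\delta\le\varepsilon\le1/24$, $\beta\in(0,1/2)$ and $n\ge\delta^{-C}(d+\log(1/\beta))$. There are a learner $L$ and a map $\mathsf{Ext}$ to subspaces of $\mathbb R^d$ of dimension at most $\delta^{-C}$ with the following guarantee. For every parameter with $\|\theta\|\le1$, with probability at least $1-\beta$ over $S$, every $B$ with $|B|\le\varepsilon n$ satisfies
$$\|L(S\cup B)-\theta\|\le\delta\qquad\text{or}\qquad\operatorname{dist}(\theta,\mathsf{Ext}(B))\le\frac{10\,\varepsilon}{\sqrt{\log(1/\delta)}}.$$

Conversely, an attacker who knows $\theta$ within $c\varepsilon/\sqrt{\log n}$ can make the data symmetric between $\theta$ and a decoy at distance $\Omega(\varepsilon)$. These two facts give Theorem 3.4. The proofs of all results in this section are in Appendix C.

## 4 Conclusion

In cubic models, poison that defeats our learner must locate a parameter of the model. For regression, halfspaces and means, this gives the order of the number of rows an attacker needs. Below that number, a constant fraction of poison causes vanishing error as the dimension grows.

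We have not optimized the exponents in the error and sample bounds. We leave open whether a polynomial-time learner can reach the thresholds including their logarithmic factors, and which models beyond the cubic ones admit an extractor.

## References

- [AB99] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge, 1999.
- [AGH+14] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.
- [BHS23] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
- [BJKK17] K. Bhatia, P. Jain, P. Kamalaruban, P. Kar. Consistent robust regression. NeurIPS 2017.
- [BL13] M.-F. Balcan, P. Long. Active and passive learning of linear separators under log-concave distributions. COLT 2013.
- [BLMT22] G. Blanc, J. Lange, A. Malik, L.-Y. Tan. On the power of adaptivity in statistical adversaries. COLT 2022.
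- [BV25] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. STOC 2025.
- [BWL16] A. Beatson, Z. Wang, H. Liu. Blind attacks on machine learners. NeurIPS 2016.
- [CGR18] M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. Ann. Statist., 2018.
- [CHL+23] C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing. FOCS 2023.
- [CN88] I. Csiszár, P. Narayan. The capacity of the arbitrarily varying channel revisited. IEEE Trans. Inf. Theory, 1988.
- [DGJ+21] S. Deng, S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, A. Thakurta. A separation result between data-oblivious and data-aware poisoning attacks. NeurIPS 2021.
- [DGK+26] I. Diakonikolas, C. Gao, D. Kane, A. Pensia, D. Xie. Robust regression with adaptive contamination in response. arXiv:2604.04228.
- [DHL19] Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS 2019.
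- [DIKP25] I. Diakonikolas, G. Iakovidis, D. Kane, T. Pittas. Efficient multivariate robust mean estimation under mean-shift contamination. ICML 2025.
- [DJL19] B. Dey, S. Jaggi, M. Langberg. Sufficiently myopic adversaries are blind. IEEE Trans. Inf. Theory, 2019.
- [DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
- [DKK+18] The same authors. Robustly learning a Gaussian: getting optimal error, efficiently. SODA 2018.
- [DKS18] I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. STOC 2018.
- [DKS19] I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA 2019.
- [Hub64] P. Huber. Robust estimation of a location parameter. Ann. Math. Statist., 1964.
- [KKLZ26] A. Kalavasis, P. Kothari, S. Li, M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157.
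- [KL93] M. Kearns, M. Li. Learning in the presence of malicious errors. SIAM J. Comput., 1993.
- [Kru77] J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. Linear Algebra Appl., 1977.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- [Wai19] M. Wainwright. *High-Dimensional Statistics.* Cambridge, 2019.
- [Wat18] J. Watrous. *The Theory of Quantum Information.* Cambridge, 2018.

## A Efficient Defenses and Arbitrary Tasks

**Corollary A.1.** Fix $\varepsilon\le c$. Let $r=C\varepsilon$ for means and halfspaces, and $r=C\varepsilon\log(1/\varepsilon)$ for regression. For $n$ a sufficiently large polynomial in $d$, a polynomial-time learner has error $O(d^{-1/5})$ against every attacker with $t\le cd/r^q$. For means and regression, the error can be made $O(d^{-a})$ for any fixed integer $a\ge1$, with a polynomial depending on $a$. The failure probability is that of the estimator in Fact B.5 plus $o(1)$.

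*Proof.* Extra rows only help the attacker, so take $t=\lfloor cd/r^q\rfloor\ge d$. Apply Theorem 3.3(a) with the pilot from Fact B.5, $\delta=d^{-1/5}$ and $\beta=1/d$. The subspace has dimension $O(d^{4/5}\log^2d)\le d^{0.9}$. By Lemma C.3, it is at distance at least $20r$ from $v(\theta)$ with probability $1-o(1)$. This proves the first claim.

For the second, put $j=4a+4$ and regard the tensor $H_{3j}$ of Section C.1 as having three factors of dimension $(d+1)^j$. This makes the model $O_j(1)$-cubic with all three vectors equal to $v(\theta)^{\otimes j}$. The first claim supplies a pilot of accuracy $r'=\Theta(d^{-1/5})$. Theorem 3.3(a) with $\delta=d^{-a}$ gives a subspace $U$ of dimension at most $d^{j-2}$. An estimate of $v(\theta)^{\otimes j}$ gives an estimate of $\theta$ with comparable error, by taking ratios of coordinates. So it suffices to show that $\operatorname{dist}((1,\theta)^{\otimes j},U)=\Omega(1)$.

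As in the proof of Lemma C.3, write $\theta=\theta_0+g/\sqrt{11t}$, where $g\sim\mathcal N(0,I)$ is independent of $(\theta_0,U)$. Choose $j$ disjoint blocks of $\lfloor d/j\rfloor$ coordinates. Let $g_l$ be $g$ with all coordinates outside block $l$ set to zero, and put $G=\bigotimes_l(0,g_l)$. The second moment of $G$ is at most the identity, so $\mathbb E\|\Pi_UG\|^2\le d^{j-2}$. Since $t=\Theta(d)$, with probability $1-o(1)$ we have
$$\|\Pi_UG\|\le d^{(j-1)/2},\qquad\|G\|=O(d^{j/2}),$$
$$\langle G,(1,\theta)^{\otimes j}\rangle=\prod_l\Big(\frac{\|g_l\|^2}{\sqrt{11t}}+\langle g_l,\theta_0\rangle\Big)=\Omega(d^{j/2}).$$
The vector $G-\Pi_UG$ is orthogonal to $U$ and witnesses the required distance. ∎

**Corollary A.2.** Let rows be $(x,z)$, where $x$ is as in the mean problem and $z$ is independent of $(x,\theta)$ with an arbitrary law. Let $\mathcal H$ be a set of at most $e^{cd}$ loss functions $\ell(z)\in[0,1]$. Suppose $\delta\le\varepsilon\le c$, $d\ge\delta^{-C}$ and $n\ge\delta^{-C}d$. Then a learner estimates $\mathbb E\ell$ within $\delta$ for all $\ell\in\mathcal H$, with probability $1-e^{-cd}$, against every attacker with $t\le cd/\varepsilon^2$. The attacker may also know the law of $z$ and the value of $z$ in every row.

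*Proof.* For a fixed $\ell$, use $T=H_2(x)\otimes(1,\ell(z))$, padded with zeros. This statistic makes the model strongly $O(1)$-cubic, with $v_1=v_2=v(\theta)$ and $v_3\propto(1,\mathbb E\ell)$.

For the pilot, take the empirical mean of $\ell$, together with any $\theta'$ in the unit ball for which $\mathcal N(\theta',I)$ matches the observed $x$ values within $2\varepsilon$ on every halfspace. By Fact B.2, this is an $O(\varepsilon)$-pilot with probability $1-e^{-d}$.

Apply Theorem 3.3(b) with accuracy $\delta/4$ and $\beta=e^{-d}$, followed by Lemma C.3. The values of $z$ carry no information about $\theta$. Each $\ell$ therefore fails with probability $e^{-\Omega(d)}$, and a union bound finishes the proof. ∎

## B Borrowed Results

**Fact B.1 (Gaussian facts).**

- A polynomial $f$ of degree $\ell$ in standard Gaussians satisfies $\|f\|_p\le(p-1)^{\ell/2}\|f\|_2$ for $p\ge2$.
- For $g\sim\mathcal N(0,I_m)$, any fixed $b$, and $0<a<1$, we have $\Pr[\|g+b\|^2\le am]\le(ea)^{m/2}$.
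- A $t\times d$ standard Gaussian matrix with $t\ge d$ has operator norm at most $3\sqrt t$ with probability at least $1-e^{-d/2}$.
- The derivative of the standard bivariate normal distribution function with respect to the correlation equals its density (Plackett's identity).

**Fact B.2 (Uniform convergence [AB99, Wai19]).** Consider a class of functions bounded by $M$. If its pseudo-dimension is $p$, its Rademacher complexity on $n$ points is $O(M\sqrt{p/n})$. Composing the class with a $K$-Lipschitz map that fixes zero multiplies the complexity by at most $2K$. With probability $1-\beta$, all empirical means are within twice the complexity plus $O(M\sqrt{\log(1/\beta)/n})$ of their expectations. A class given by polynomials of constant degree in $m$ real parameters has pseudo-dimension $O(m)$, and clipping does not increase it.

**Fact B.3 (Matrix facts [Wat18, Tro12]).** The map $K\mapsto\log\operatorname{tr}e^K$ is convex on symmetric matrices, with gradient $\Gamma(K)=e^K/\operatorname{tr}e^K$. The quantum Pinsker inequality, applied in both directions, gives
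$$\langle\Gamma(K)-\Gamma(K'),K-K'\rangle\ge\|\Gamma(K)-\Gamma(K')\|_1^2,$$
where $\|\cdot\|_1$ is the trace norm.

Let $X_i\in\mathbb R^N$ be i.i.d. with $\|X_i\|\le M$ and $\mathbb EX_iX_i^\top\preceq\sigma^2I$. Let $\tau\le\sigma$ and $n\ge CM^2\log(N/\beta)/\tau^2$. With probability $1-\beta$, the empirical second moment is at most $2\sigma^2I$ and the empirical mean is within $\tau/4$ of $\mathbb EX_1$.

**Fact B.4 (Learning from clean rows).** Given $t\ge Cd$ clean rows, the following estimators have error at most $C(d/t)^{1/q}$ with probability $1-e^{-cd}$: the sample mean, least squares, and any consistent homogeneous halfspace [BL13].

**Fact B.5 (Efficient pilots).** Let $\varepsilon\le c$, and let an attacker who sees all the data add an $\varepsilon$ fraction of poison. With $\operatorname{poly}(d,1/\varepsilon)$ rows and time, one can with high probability achieve error $O(\varepsilon)$ for means [DKK+18], $O(\varepsilon)$ for halfspaces [DKS18], and $O(\varepsilon\log(1/\varepsilon))$ for regression [DKS19].

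## C Omitted Proofs

We analyze exact solutions of convex programs. In the polynomial-time algorithms, the inequalities have enough slack to allow inverse-polynomial precision.

### C.1 Proof of Lemma 3.2

Let $g\sim\mathcal N(0,I)$ and $\mathrm i=\sqrt{-1}$. Define the real tensors
$$\mathrm{He}_\ell(x)=\mathbb E_g(x+\mathrm ig)^{\otimes\ell},\qquad H_\ell(x)=\mathbb E_g(1,x+\mathrm ig)^{\otimes\ell}.$$
If $x\sim\mathcal N(\theta,I)$, every nonconstant monomial in $x-\theta+\mathrm ig$ has mean zero. Hence $\mathbb EH_\ell(x)=(1,\theta)^{\otimes\ell}$.

The polynomial $\langle A,H_\ell\rangle$ is a sum of $2^\ell$ Hermite polynomials $\langle A',\mathrm{He}_m\rangle$ with $m\le\ell$ and $\|A'\|\le\|A\|$. Each has $L^2(\mathcal N(0,I))$ norm at most $\sqrt{m!}\,\|A\|$. By Fact B.1, the $L^p$ norm of $\langle A,H_\ell\rangle$ is $O_{\ell,p}(\|A\|)$. By Cauchy–Schwarz, the same holds under $\mathcal N(\theta,I)$ for $\|\theta\|\le1$.

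- For means, take $T=H_3(x)$.
- For regression, take $T=e^yH_3(x)$. Gaussian tilting gives $\mathbb E\,e^yH_\ell(x)=e^{(1+\|\theta\|^2)/2}(1,\theta)^{\otimes\ell}$ for every $\ell$. Hölder's inequality gives the moment bound.
- For halfspaces, take $T=-\sqrt{\pi/2}\;y\,\mathrm{He}_3(x)$. Its mean is $\theta^{\otimes3}$, because $\mathbb E[\operatorname{sign}(h)(h^3-3h)]=-\sqrt{2/\pi}$ for a standard normal $h$.

For the second item, take $T=(1,x_1)\otimes(1,x_2)\otimes(1,x_3)$. For $p=2$ or $p=4$, according to the hypothesis, we have $\|\langle a,(1,x_j)\rangle\|_p\le\sqrt2\|a\|$. Apply this to one factor at a time, conditioning on the others and using $\|(\sum_if_i^2)^{1/2}\|_p\le(\sum_i\|f_i\|_p^2)^{1/2}$. This gives $\sigma=2^{3/2}$. ∎

### C.2 Proof of Proposition 3.6

For $j=1,2$, let $u_j$ be the normalized projection of $v_j$ on $U^\perp$. Then $\langle u_j,v_j\rangle\ge20r$.

We maintain a unit vector $m$ and a number $\rho$ with $\|m-v_3\|\le\rho$, starting from $m=m_3$ and $\rho=r$. While $\rho>\delta$, find a unit vector $a$, a scalar $\omega\in[0,1/(20r)]$, and vectors with $\|h_2\|\le r$ and $\|h_3\|\le\rho$, such that for all unit $b,e$,
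$$\big|\omega Y(a,b,e)-\langle b,m_2\rangle\langle e,m\rangle-\langle b,h_2\rangle\langle e,m\rangle-\langle b,m_2\rangle\langle e,h_3\rangle\big|\le2r\rho.\tag{1}$$
If $Y$ is a tensor, this is an operator-norm constraint that is convex in $(\omega a,h_2,h_3)$.

*A solution exists.* Take $a=u_1$, $\omega=1/(\lambda\langle u_1,v_1\rangle)$, $h_2=v_2-m_2$ and $h_3=v_3-m$. The left side of (1) is then at most $r\delta/20+r\rho$.

*Every solution makes progress.* Put $p_2=m_2+h_2$ and $p_3=m+h_3$. By (1),
$$|\omega Y(a,b,e)-\langle b,p_2\rangle\langle e,p_3\rangle|\le3r\rho.$$
Take $b=u_2$ and any unit $e\perp v_3$. Faithfulness gives $|\omega Y(a,u_2,e)|\le r\rho$. Also $\langle u_2,p_2\rangle\ge18r$, since $\|p_2-v_2\|\le2r$. Hence $|\langle e,p_3\rangle|\le2\rho/9$.

Since $\langle v_3,p_3\rangle\ge1-2\rho\ge0.9$, the angle between $p_3$ and $v_3$ is at most $\rho/4$. Replace $m$ by $p_3/\|p_3\|$ and halve $\rho$. The procedure ends after $\lceil\log_2(r/\delta)\rceil$ rounds. ∎

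### C.3 Proof of Theorem 3.3

We state two filtering lemmas, deduce the theorem, and then prove the lemmas. All sums are normalized by $n=|S|$, and $|B|\le n$.

**Lemma C.1 (Spectral filter).** Let $\Lambda>0$ and $\ell=2+\log N$. There is a polynomial-time map $\mu$ from multisets in $\mathbb R^N$ to $\mathbb R^N$ such that $\|\mu(B)\|\le\sqrt{\Lambda\ell}$ for every $B$. Moreover, if $\frac1n\sum_{i\in S}X_iX_i^\top\preceq\kappa^2I$, then
$$\Big\|\mu(S\cup B)-\frac1n\sum_{i\in S}X_i-\mu(B)\Big\|\le2\kappa^2\sqrt{\ell/\Lambda}.$$

**Lemma C.2 (Filter for bounded tests).** Let $\kappa,M\ge1$ and $0<\tau\le1$. Put $\Lambda=512\kappa^3/\tau^2$ and $k=\lceil16\Lambda^2/\tau^2\rceil$. Let $\mathcal G=\{g_{u,\alpha}\}$ be a class of functions bounded by $M$, of pseudo-dimension $O(D)$, indexed by unit vectors $u\in\mathbb R^D$ and labels $\alpha$. Let $\mathcal F$ consist of $\mathcal G$ and all functions
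$$k^{-1/2}\sum_{j=1}^k\pm g_{u_j,\alpha_j}\qquad\text{with }u_1,\dots,u_k\text{ orthonormal}.$$
Suppose $\|f\|_{L^3(P)}\le\kappa$ for all $f\in\mathcal F$, and $n\ge Ck^3M^6(D+\log(1/\beta))/\tau^2$.

There are weights $w_i\in[0,1]$ computed from $S\cup B$, and a subspace $U$ of dimension less than $k$ computed from $B$, such that the following holds with probability $1-\beta$ for all $B$:

1. $\frac1n\sum_S(1-w_i)\le\tau$.
2. $|\frac1n\sum_Sw_ig(z_i)-\mathbb E_Pg|\le\tau/2$ for every $g\in\mathcal G$.
3. $|\frac1n\sum_Bw_ig_{u,\alpha}(z_i)|\le\tau/2$ for every unit $u\perp U$ and every $\alpha$.

**Putting things together.** By Proposition 3.6, it suffices to compute $Y$ from $S\cup B$ and $U=\mathsf{Ext}(B)$ from $B$ so that $Y$ is $\tau$-faithful off $U$. Note that $\sigma\ge\lambda\ge1$.

*Regime (a).* Put $N=D^3$ and $M=4\sigma^2\sqrt N/\tau$. Map each row to $X=T\cdot\mathbf 1[\|T\|\le M]$. Since $\mathbb E\|T\|^2\le\sigma^2N$, Cauchy–Schwarz and Markov's inequality give
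$$\|\mathbb EX-\mathbb ET\|\le\sigma\Pr[\|T\|>M]^{1/2}\le\tau/4.$$
By Fact B.3, with probability $1-\beta$ the clean average is within $\tau/2$ of $\mathbb ET$, and Lemma C.1 applies with $\kappa^2=2\sigma^2$. Take $\Lambda=256\sigma^4\ell/\tau^2$, $Y=\mu(S\cup B)$ and $Z=\mu(B)$. Then
$$\|Y-\mathbb ET-Z\|\le3\tau/4,\qquad\|Z\|\le16\sigma^2\ell/\tau.$$
Consider the linear maps $a\mapsto Z(a,\cdot,\cdot)$ and $b\mapsto Z(\cdot,b,\cdot)$. Each has at most $(64\sigma^2\ell/\tau^2)^2$ singular values above $\tau/4$. Let $U\subseteq\mathbb R^D$ be the span of the corresponding singular vectors of both maps. Then $Y$ is $\tau$-faithful off $U$, and $U$ has the stated dimension.

*Regime (b).* We apply Lemma C.2 with $\kappa=3\sigma$ and tolerance $\tau/2$, which determines $k$. Put $M=\sigma k^{3/2}+2\sigma^2/\tau$, and let $[\cdot]_M$ denote clipping to $[-M,M]$. The functions $g_{u,\alpha}$ are
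$$[\langle u\otimes b\otimes e,T\rangle]_M\quad\text{and}\quad[\langle b\otimes u\otimes e,T\rangle]_M,\qquad b,e\text{ unit vectors}.$$
Clipping changes each of these functions by at most $(\sigma^4/M)^{1/3}\le\sigma/\sqrt k$ in $L^3$. It changes the mean by at most $\sigma^2/M\le\tau/2$.

For orthonormal $u_j$, the tensors having $u_j$ in the same position are orthonormal. A signed sum of $k$ of our tensors therefore has norm at most $\sqrt{2k}$. It follows that $\|f\|_3\le\sqrt2\sigma+\sigma\le\kappa$ on $\mathcal F$. The pseudo-dimension is $O(D)$ by Fact B.2. By items 2 and 3 of the lemma,
$$Y(a,b,e)=\frac1n\sum_{i\in S\cup B}w_i\,[\langle a\otimes b\otimes e,T(z_i)\rangle]_M$$
is $\tau$-faithful off $U$. Both $k$ and $M$ are at most $(\sigma/\tau)^C$. ∎

### C.4 Proofs of Lemmas C.1 and C.2

*Proof of Lemma C.1.* For a multiset $A$, write $\Sigma_A(w)=\frac1n\sum_Aw_iX_iX_i^\top$. Minimize the strictly convex function
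$$J_A(w)=\frac1n\sum_A(w_i\log w_i-w_i+1)+\log\operatorname{tr}\exp(\Sigma_A(w)/\Lambda)$$
over $w\ge0$, and set $\mu(A)=\frac1n\sum_Aw_iX_i$. At the minimizer,
$$\log w_i=-X_i^\top\Gamma X_i/\Lambda,\qquad\text{where }\Gamma=\Gamma(\Sigma_A(w)/\Lambda).\tag{2}$$
In particular $0<w_i\le1$. If $|A|\le2n$, comparison with $J_A(0)\le\ell$ gives $\Sigma_A(w)\preceq\Lambda\ell I$. Cauchy–Schwarz now gives $\|\mu(B)\|\le\sqrt{\Lambda\ell}$.

Let $(w,\Gamma)$ be the solution for $S\cup B$, and $(w^\circ,\Gamma^\circ)$ the solution for $B$.

*Clean rows.* By (2) and $\operatorname{tr}\Gamma=1$,
$$\frac1n\sum_S(1-w_i)^2\le\frac1n\sum_S(1-w_i)\le\frac{\kappa^2}\Lambda.$$
By Cauchy–Schwarz, $\|\frac1n\sum_S(1-w_i)X_i\|\le\kappa^2/\sqrt\Lambda$.

*Poison rows.* Put $K=\Sigma_{S\cup B}(w)/\Lambda$, $K^\circ=\Sigma_B(w^\circ)/\Lambda$ and $x=\|\Gamma-\Gamma^\circ\|_1$. By (2) and Fact B.3,
$$\begin{aligned}
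\frac1n\sum_B(w_i-w_i^\circ)\log\frac{w_i}{w_i^\circ}
&=-\langle\Gamma-\Gamma^\circ,K-K^\circ\rangle+\langle\Gamma-\Gamma^\circ,\Sigma_S(w)\rangle/\Lambda\\
&\le-x^2+\frac{\kappa^2x}{\Lambda}\le\frac{\kappa^4}{4\Lambda^2}.
\end{aligned}$$
We use the inequality $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$. For each unit vector $e$, it gives
$$\begin{aligned}
\Big|\frac1n\sum_B(w_i-w_i^\circ)\langle e,X_i\rangle\Big|^2
&\le\Big(\frac1n\sum_B\frac{(w_i-w_i^\circ)^2}{w_i+w_i^\circ}\Big)\Big(\frac1n\sum_B(w_i+w_i^\circ)\langle e,X_i\rangle^2\Big)\\
&\le\frac{\kappa^4}{8\Lambda^2}\cdot2\Lambda\ell.
\end{aligned}$$
Adding the clean and poison errors proves the lemma. ∎

*Proof of Lemma C.2.* The class $\mathcal F$ lies in $\sqrt k$ times the convex hull of $\pm\mathcal G$. On its range, $|\cdot|^3$ is $3kM^2$-Lipschitz. By Fact B.2, with probability $1-\beta$,
$$\frac1n\sum_S|f(z_i)|^3\le2\kappa^3\quad(f\in\mathcal F),\qquad\Big|\frac1n\sum_Sg(z_i)-\mathbb E_Pg\Big|\le\frac\tau4\quad(g\in\mathcal G).$$
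Assume this event. For a multiset $A$ and $w\in[0,1]^A$, define the strictly convex function
$$J_A(w)=\frac1n\sum_A(1-\sqrt{w_i})^2+\frac1{\Lambda^3}\sup_{f\in\mathcal F}\frac1n\sum_Aw_i|f(z_i)|^3.$$
Let $w$ minimize $J_{S\cup B}$ and let $w^\circ$ minimize $J_B$. Put $\eta=2\kappa^3/\Lambda^3$, so that $\sqrt\eta\,\Lambda=\tau/16$. Comparing $w$ with the weights that equal $1$ on $S$ and $w^\circ$ on $B$ gives
$$\frac1n\sum_S(1-\sqrt{w_i})^2+J_B(w)\le J_B(w^\circ)+\eta.\tag{3}$$

*Clean rows.* Since $J_B(w)\ge J_B(w^\circ)$, the first term of (3) is at most $\eta$. Hence $\frac1n\sum_S(1-w_i)^2\le4\eta$. This gives item 1. It also gives
$$\frac1n\sum_S(1-w_i)|g(z_i)|\le2\sqrt\eta\,(2\kappa^3)^{1/3}\le2\sqrt\eta\,\Lambda\le\tau/4,$$
which proves item 2.

*Poison rows.* For $h(a)=(1-\sqrt a)^2$ and $a,b\in[0,1]$ not both zero,
$$h(a)+h(b)-2h\Big(\frac{a+b}2\Big)=\frac{2(\sqrt a-\sqrt b)^2}{\sqrt{2(a+b)}+\sqrt a+\sqrt b}\ge\frac{(\sqrt a-\sqrt b)^2}2.$$
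The value of $J_B$ at the midpoint of $w$ and $w^\circ$ is at least $J_B(w^\circ)$. Together with (3), this yields
$$\frac1n\sum_B\big(\sqrt{w_i}-\sqrt{w_i^\circ}\big)^2\le2\eta.$$
Also $J_B(w^\circ)\le J_B(0)\le1$ and $J_B(w)\le2$. By Hölder's inequality, $\frac1n\sum_B(w_i+w_i^\circ)g(z_i)^2\le3\Lambda^2$. Therefore
$$\frac1n\sum_B|w_i-w_i^\circ|\,|g(z_i)|\le\sqrt{2\eta}\,\sqrt{6\Lambda^2}\le\tau/4.\tag{4}$$

*The subspace.* Call a unit vector $u$ *active* if $|\frac1n\sum_Bw_i^\circ g_{u,\alpha}(z_i)|>\tau/4$ for some $\alpha$. Let $U$ be the span of a maximal orthonormal set of active vectors. It depends only on $B$.

If this set had $k$ elements, a suitable choice of signs would give $f\in\mathcal F$ with $\frac1n\sum_Bw_i^\circ f(z_i)>\sqrt k\,\tau/4\ge\Lambda$. By Hölder's inequality, this contradicts $J_B(w^\circ)\le1$. So $\dim U<k$. No vector orthogonal to $U$ is active, and (4) gives item 3. ∎

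### C.5 Proof of Theorem 3.7

Put $\tau=\delta^6$, $s=\sqrt{\log(1/\tau)}$ and $\Delta=6\varepsilon/s$. The assumption $\delta\le\varepsilon\le1/24$ implies
$$s\ge4,\qquad\delta^{3/2}\le\Delta\le\frac1{4s},\qquad4\tau<\frac{\varepsilon\varphi(s)}s.$$

**Tail events.** For a unit vector $e\in\mathbb R^d$, let $E_e=\{\langle e,x\rangle\le-s,\ y>0\}$. Then
$$P_\theta(E_e)=F(\langle e,\theta\rangle/\varsigma_\theta),$$
where $\varsigma_\theta=\sqrt{1+\|\theta\|^2}$ for regression and $\varsigma_\theta=1$ otherwise. For means, $F(\zeta)=\Phi(-s-\zeta)$. In the other two problems, $F(\zeta)=\Pr[g\le-s,\ h>0]$ for standard normals $g,h$ with correlation $\zeta$. By Plackett's identity, in those two problems
$$F'(\zeta)=-\frac{\exp(-s^2/(2-2\zeta^2))}{2\pi\sqrt{1-\zeta^2}}.$$
In all cases $F$ is decreasing, and $-F'\ge\varphi(s)/3$ on $[0,1/(2s)]$. Since $\Phi(-s)\le\varphi(s)/s$,
$$F(\Delta)-F(2\Delta)\ge\frac{2\varepsilon\varphi(s)}s>\varepsilon\Phi(-s)+4\tau.\tag{5}$$

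**Two summaries.** The construction in regime (b) of Section C.3 gives a function $Y$ that is $\tau$-faithful off a subspace $U_1$.

Separately, apply Lemma C.2 to the tests $g_u=\mathbf 1[\langle u,x\rangle\le-s]-\Phi(-s)$. For orthonormal $u_j$ these tests are independent, and their means are at most $|\langle u_j,\theta\rangle|$ in absolute value. A normalized signed sum therefore has mean at most $1$ in absolute value and fourth central moment at most $3$. So we may take $\kappa=3$ and $M=1$. Let $w$ and $U_2$ be the resulting weights and subspace, and define
$$W(e)=\frac1n\sum_{S\cup B}w_i\mathbf 1[z_i\in E_e],\qquad\mathsf{Ext}(B)=U_1^\flat+U_2.$$
By Fact B.2, the clean frequency of every $E_e$ is within $\tau$ of its probability. We allow each of these three steps failure probability $\beta/3$. Items 1 and 3 of Lemma C.2 then give
$$W(e)\ge P_\theta(E_e)-2\tau\quad\text{for all unit }e,\tag{6}$$
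$$W(u)\le P_\theta(E_u)+\varepsilon\Phi(-s)+2\tau\quad\text{for all unit }u\perp U_2.\tag{7}$$

**The learner.** Output any parameter $\theta'$ with $\|\theta'\|\le1$ that passes both of the following tests, where $v'=v(\theta')$. If there is none, output anything.

1. $W(e)\ge P_{\theta'}(E_e)-2\tau$ for all unit $e$.
2. There are a unit vector $a$ and a scalar $\alpha\ge\Delta$ with $|Y(a,b,e)-\alpha\langle b,v'\rangle\langle e,v'\rangle|\le\tau$ for all unit $b,e$.

**Analysis.** Since $4\Delta\le10\varepsilon/\sqrt{\log(1/\delta)}$, we may assume $\operatorname{dist}(\theta,\mathsf{Ext}(B))\ge4\Delta$. Choose a unit vector $u\perp\mathsf{Ext}(B)$ with $\langle u,\theta\rangle\ge4\Delta$. Let $\bar u=u$ for halfspaces and $\bar u=(0,u)$ otherwise, so that $\bar u\perp U_1$. Write $v=v(\theta)$.

The true parameter passes the first test by (6). It passes the second with $a=\bar u$ and $\alpha=\lambda\langle\bar u,v\rangle$.

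Now let $\theta'$ pass both tests. If $\langle u,\theta'\rangle<\Delta$, then the first test and (7) give $F(\Delta)\le F(2\Delta)+\varepsilon\Phi(-s)+4\tau$. This contradicts (5). Hence $\langle\bar u,v'\rangle\ge\Delta/\sqrt2$.

In the second test take $b=\bar u$ and any unit $e\perp v$. Faithfulness gives $|Y(a,\bar u,e)|\le\tau$. Therefore
$$|\langle e,v'\rangle|\le2\sqrt2\,\tau/\Delta^2\le3\delta^3,$$
and $v'$ is within $5\delta^3$ of $v$ or of $-v$. The latter is impossible, because $\langle\bar u,v\rangle>0$ and $\langle\bar u,v'\rangle>5\delta^3$. Thus $\|\theta'-\theta\|\le10\delta^3\le\delta$. ∎

### C.6 Proof of Theorem 3.4

We first show that few rows do not suffice to find a subspace near $\theta$.

**Lemma C.3.** Let $d$ be large, $d\le t\le d^2$, and let $\theta$ be drawn from the prior. Let $U\subseteq\mathbb R^d$ be a subspace of dimension at most $d^{0.9}$, computed from $t$ rows and independent coins. Then $\operatorname{dist}(\theta,U)\ge c(d/t)^{1/q}$ with probability $1-e^{-cd}$.

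*Proof.* Fix the coins. For means, the posterior is Gaussian with covariance $I/(2d+t)$. For regression, its covariance is $(2dI+X^\top X)^{-1}$, where $X$ is the observed design matrix. By Fact B.1, both are at least $I/(11t)$, except on an event of probability $e^{-d/2}$ determined by the rows.

Outside that event, we can write $\theta=\theta_0+g/\sqrt{11t}$, with $g\sim\mathcal N(0,I)$ independent of the rows and of $\theta_0$. Project onto $U^\perp$, whose dimension is at least $d/2$. The second item of Fact B.1 gives the claim.

For halfspaces, write $\theta=g/\|g\|$ and put $\rho=d/(100t)$. We have $\|g\|\le2\sqrt d$ except with probability $e^{-d/2}$. For a fixed $U$, Fact B.1 gives
$$\Pr\big[\|g\|\le2\sqrt d,\ \operatorname{dist}(\theta,U)\le\rho\big]\le(5\rho)^{d-\dim U}\le(5e\rho)^d.$$
Condition on the unlabeled points, which are independent of $\theta$. By Sauer's lemma they have at most $(et/d)^d$ labelings, so there are at most that many possible subspaces. The union bound over these subspaces is $(5e^2/100)^d$. ∎

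**The defense.** Apply Theorem 3.7 with $\beta=e^{-d}$ and $\delta=d^{-c_0}$. Choose $c_0=c_0(\gamma)$ small enough that the sample requirement holds and the dimension is at most $d^{0.9}$. We may assume $t=\lfloor ct^*\rfloor$.

The subspace $\mathsf{Ext}(B)$ is a function of the attacker's rows and coins. By Lemma C.3, with probability $1-e^{-\Omega(d)}$ its distance from $\theta$ is $\Omega(c^{-1/q}\varepsilon/\sqrt{\log d})$. For small $c$ this exceeds $10\varepsilon/\sqrt{c_0\log d}$. The error is then at most $\delta$, which proves item 1.

**The attack.** We may assume $t=\lceil Ct^*\rceil$, since the attacker can ignore rows. Put $t_0=\lceil Kd/\varepsilon^q\rceil$ for a large absolute constant $K$. For large $d$ we have $t_0\le t\le\varepsilon n/4$.

*Step 1: a decoy.* Let $V$ be the attacker's rows, and let $V_0$ be the first $t_0$ of them. The attacker draws $\theta'$ from the posterior given $V_0$. It extends $V_0$ to a list $V'$ by drawing $t-t_0$ rows from $P_{\theta'}$. Given $V_0$, the pairs $(\theta,V)$ and $(\theta',V')$ are i.i.d., so they are exchangeable.

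Let $\bar\theta$ and $\bar\theta'$ be the estimates of Fact B.4 computed from $V$ and $V'$. Define the event
$$\mathcal E:\qquad\|\bar\theta-\theta\|,\ \|\bar\theta'-\theta'\|\le\frac{\varepsilon}{64\sqrt{\log n}},\qquad2c\varepsilon\le\|\theta-\theta'\|\le\frac\varepsilon{32}.$$
It is symmetric in the two pairs and has probability $1-o(1)$. The upper bounds follow from Fact B.4 applied to $V$, $V'$ and $V_0$, using $\log n\le\gamma^{-1}\log d$. The lower bound follows from Lemma C.3 with $t_0$ rows and $U=\operatorname{span}(\theta')$.

*Step 2: a common part.* Let $\nu_V$ be the measure obtained by multiplying $P_{\bar\theta}$ by

- $e^{-\varepsilon/16}$ for means,
- $\exp\big(-\frac\varepsilon{32}(1+|y-\langle\bar\theta,x\rangle|)\big)$ for regression,
- $\mathbf 1[|\langle\bar\theta,x\rangle|>\varepsilon/32]$ for halfspaces.

In each case its mass lies in $[1-\varepsilon/16,1)$.

Put $b=\langle\bar\theta-\theta,x-\bar\theta\rangle$ for means and $b=\langle\bar\theta-\theta,x\rangle$ otherwise. On $\mathcal E$, we have $\nu_V\le P_\theta$ on the set $\{|b|\le\varepsilon/32\}$. For halfspaces, this is because the two labels agree wherever $\nu_V$ is nonzero on this set. For means, it follows from $\log(dP_{\bar\theta}/dP_\theta)=b+\|\bar\theta-\theta\|^2/2$. For regression, the same log-ratio is $(y-\langle\bar\theta,x\rangle)b+b^2/2$.

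Under $P_{\bar\theta}$ we have $b\sim\mathcal N(0,\|\bar\theta-\theta\|^2)$. So on $\mathcal E$, the positive part $(\nu_V-P_\theta)_+$ has mass at most $2n^{-2}$.

Let $\nu=\min(\nu_V,\nu_{V'})$, and write its mass as $1-\eta$. In all three problems, total variation distance is at most parameter distance. On $\mathcal E$ we have $\|\bar\theta-\bar\theta'\|\le\varepsilon/16$, and hence $0<\eta\le\varepsilon/4$. Let $Q_\theta$ be $(P_\theta-\nu)_+$ normalized to a probability measure, and define $Q_{\theta'}$ in the same way. On $\mathcal E$,
$$d_{\rm TV}(P_\theta,\ \nu+\eta Q_\theta)\le2n^{-2}.\tag{8}$$

*Step 3: the poison.* Put $k=\lfloor\varepsilon n\rfloor-(t-t_0)\ge\varepsilon n/2$. The attacker draws $N'\sim\mathrm{Bin}(n-t,\eta)$, and gives up if $N'>k$. Otherwise it injects the rows $V'\setminus V_0$, then $N'$ draws from $Q_{\theta'}$, and then $k-N'$ draws from $\nu/(1-\eta)$. None of this requires knowing $\theta$.

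*Step 4: symmetry.* Replace the $n-t$ unseen clean rows by draws from $\nu+\eta Q_\theta$. By (8), this changes all probabilities by $o(1)$. Let $N\sim\mathrm{Bin}(n-t,\eta)$ count the rows drawn from $Q_\theta$. With probability $1-o(1)$, the event $\mathcal E$ holds and $N,N'\le k$. The learner then receives, in random order:

- the rows $V_0$, $V\setminus V_0$ and $V'\setminus V_0$,
- $N$ draws from $Q_\theta$ and $N'$ draws from $Q_{\theta'}$,
- $n-t+k-N-N'$ draws from $\nu/(1-\eta)$.

This description, and the event on which it holds, are invariant under exchanging $(\theta,V,N)$ with $(\theta',V',N')$. On this event, the learner's output is therefore equally likely to be at distance less than $c\varepsilon$ from $\theta$ and from $\theta'$. It cannot be that close to both. Hence its error is at least $c\varepsilon$ with probability at least $1/2-o(1)$, which proves item 2. ∎
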